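\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{theor}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Rc}{\mathcal R}
\newcommand{\E}{{\rm E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cqfd}{\hfill$\square$\vspace{5mm}}

\title{Beyond constant nuisance parameters: detection boundaries for the index of Generalized Inverse Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koudou and Ley (2014) built optimal tests of $p=p_0$ in the Generalized Inverse Gaussian family ${\rm GIG}(p,a,b)$. These tests detect deviations of order $n^{-1/2}$ when the nuisance parameters $a$ and $b$ are shared by all $n$ observations. We determine how much of this guarantee survives when each observation has its own pair $(a_i,b_i)$, chosen arbitrarily in a fixed and known compact rectangle of $(0,\infty)^2$. Among alternatives with $|p-p_0|\le 1/2$, and up to powers of $\log n$, the smallest uniformly detectable deviation is $n^{-1/2}\exp(c_1(\log n)^{1/3})$ if one nuisance parameter varies and the other is known. It is $n^{-1/2}\exp(c_2(\log n)^{1/2})$ if both vary. We find $c_1$ and $c_2$ exactly, in terms of complete elliptic integrals. The lower bound applies to every test, and the upper bound is reached by an explicit sample average. Both come from Zolotarev's extremal rational functions. Examples show that neither the boundedness of the rectangle nor a restriction on $|p-p_0|$ can be dropped in general.
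\end{abstract}

{\it Keywords:} GIG distributions, IG distributions, Incidental parameters, Minimax testing, Zolotarev functions

{\it AMS subject classifications}: Primary 62F03; Secondary 62C20, 41A20

\section{Introduction.}

For $p\in\R$ and $a,b>0$, let ${\rm GIG}(p,a,b)$ be the \emph{generalized inverse Gaussian} law, given by
\[
f_{p,a,b}(x):=c(p,a,b)\,x^{p-1}e^{-(ax+b/x)/2},\qquad x>0,
\]
where $c(p,a,b)$ is a positive and continuous normalizing factor. The \emph{index} $p$ selects the sub-model: inverse Gaussian (IG) for $p=-1/2$, hyperbolic for $p=0$, reciprocal inverse Gaussian (RIG) for $p=1/2$; see J\o rgensen~(1982). The IG law is that of the time at which a Brownian motion with drift $\sqrt a$ reaches the level $\sqrt b$. When it describes durations recorded on different units, one expects the drift and the level to vary from unit to unit (Whitmore~1986, Alvarez \emph{et al.}~2024).

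Koudou and Ley~(2014) tested $p=p_0$ from an i.i.d.\ sample. They projected the score for $p$ off the scores for $a$ and $b$, inserted moment estimators, and proved the resulting test locally and asymptotically maximin against $p_0+\tau n^{-1/2}$. Letting $(a,b)$ depend on the observation produces an incidental parameter problem in the sense of Neyman and Scott~(1948), with only one observation per pair.

Two lines of work come closest to this problem. The first reduces the effect of nuisance parameters, by higher-order projected scores (Waterman and Lindsay~1996, Bonhomme \emph{et al.}~2024) or by exact or approximate functional differencing (Bonhomme~2012, Dhaene and Weidner~2023). The rates proved for projected scores require consistent estimators of the nuisance parameters, and none exist here. The second line gives negative results for semiparametric mixtures. Hahn~(1994) found singular information in Weibull mixtures, and Ishwaran~(1996) obtained polynomial lower bounds for them under moment conditions. Ishwaran~(1999) ruled out the root-$n$ rate in a class of mixtures including the gamma, normal, Weibull and negative binomial ones. We know of no earlier minimax rate for the GIG index under heterogeneity.

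Our aim is to find this rate when the pairs $(a_i,b_i)$ range over a known compact rectangle and $|p-p_0|\le1/2$. However small the rectangle, unless it is a single point, no test keeps the $n^{-1/2}$ guarantee of Koudou and Ley uniformly over it. The loss exceeds every power of $\log n$, yet is smaller than every power of $n$. Up to powers of $\log n$, it equals $\exp(c_1(\log n)^{1/3})$ if the rectangle reduces to a segment and $\exp(c_2(\log n)^{1/2})$ otherwise, with the same explicit constants in the lower and upper bounds. Rates of such intermediate size are known in supersmooth deconvolution (Lacour~2006).

The general scheme is classical. We compare mixtures for the lower bound and use a linear statistic for the upper bound (Le Cam~1973, Donoho and Liu~1991). Polyanskiy and Wu~(2019) solve approximation problems arising from this scheme by complex analysis. We also use Zolotarev's rational functions and a variant of the M\"untz--Legendre contour integral (Borwein \emph{et al.}~1994). The work specific to the GIG family lies in handling the singularities of the density at $0$ and $\infty$ together, without losing the constant.

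Section~\ref{sec:low} describes the model and states the lower bound. Section~\ref{sec:up} constructs a test that matches it, and an estimator. Section~\ref{sec:IG} specializes the results to the (R)IG laws and examines the assumptions. Open questions are listed in Section~\ref{sec:fut}, and the proofs are in the Appendix.

\section{The heterogeneous GIG model and a lower bound for all tests.}\label{sec:low}

Fix $p_0\in\R$ and $\Rc:=[a_0,a_1]\times[b_0,b_1]$, with $0<a_0<a_1<\infty$ and $0<b_0\le b_1<\infty$. We observe independent variables $X_i\sim{\rm GIG}(p,a_i,b_i)$, $i=1,\dots,n$. The sequence $\eta:=((a_i,b_i))_{i\le n}\in\Rc^n$ is unknown, and we write ${\rm P}_{p,\eta}$ and $\E_{p,\eta}$ for probabilities and expectations. We speak of \emph{Case I} if $b_0=b_1$ and of \emph{Case II} if $b_0<b_1$. If only $b$ varies, one returns to Case~I by using $1/X_i\sim{\rm GIG}(-p,b_i,a_i)$.

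With $\mathbf K(q):=\int_0^{\pi/2}(1-q^2\sin^2\theta)^{-1/2}d\theta$, put
\[
\kappa(u,v):=\frac{2v-u}{\mathbf K\big(u/(2v-u)\big)},\qquad 0<u<v,
\]
and define
\begin{equation}\label{rate}
\delta_n:=\frac{e^{S_n}}{\sqrt n},\qquad
S_n:=\begin{cases}
\frac34\big(b_0\,\kappa(a_0,a_1)\big)^{1/3}(\log n)^{1/3}&\text{in Case I},\\[2mm]
\big(4\,\kappa(a_0,a_1)\,\kappa(b_0,b_1)\big)^{1/4}(\log n)^{1/2}&\text{in Case II}.
\end{cases}
\end{equation}
Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\Rc$ and $p_0$, and may change from line to line.

\begin{theor}\label{lower}
There is $C>0$ such that, for all large $n$, all $\delta\in\R$ and every test $\phi:(0,\infty)^n\to[0,1]$,
\[
\inf_{\eta\in\Rc^n}\E_{p_0+\delta,\eta}\,\phi\ \le\ \sup_{\eta\in\Rc^n}\E_{p_0,\eta}\,\phi+(\log n)^C\,\frac{|\delta|}{\delta_n}.
\]
\end{theor}

In particular, against $p_0+n^{-1/2}(\log n)^M$, for any fixed $M$, the worst-case power of a test is asymptotically at most its size. Little heterogeneity is needed for this. The two mixing laws in the proof put mass $1-o(1)$ on the point $(a_0,b_0)$, and the rest on the sides of $\Rc$ through that point.

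We now introduce the tool behind both bounds. Let
\[
s_0:=\frac{a_0}4,\quad s_1:=\frac{2a_1-a_0}4,\quad t_0:=\frac{b_0}4,\quad t_1:=\frac{2b_1-b_0}4,\quad \omega(x):=e^{-s_0x-t_0/x}.
\]
For $(a,b)\in\Rc$ we have $s:=a/2-s_0\in[s_0,s_1]$, $t:=b/2-t_0\in[t_0,t_1]$ and
\begin{equation}\label{dens}
f_{p,a,b}(x)=c(p,a,b)\,x^{p-1}\omega(x)\,e^{-sx-t/x}\le c(p,a,b)\,x^{p-1}\omega(x)^2.
\end{equation}
Write $q':=(1-s_0^2/s_1^2)^{1/2}$, $K:=\mathbf K(s_0/s_1)$ and $K':=\mathbf K(q')$. Let ${\rm dn}$ be the Jacobi function of modulus $q'$. Given a large number $L$, set $k:=\lceil LK'/(\pi K)\rceil$ and
\[
\sigma_j:=s_1\,{\rm dn}\Big(\frac{(2j-1)K'}{2k}\Big),\qquad
B(\sigma):=\prod_{j=1}^k\frac{\sigma-\sigma_j}{\sigma+\sigma_j},\qquad
m:=\max_{[s_0,s_1]}|B|.
\]
The $\sigma_j$ are distinct points of $(s_0,s_1)$. We use the following classical facts; see Akhiezer~(1990, Sections 50--51), Wachspress~(2013) and, for the inequalities, Beckermann and Townsend~(2017, (3.1) and Corollary~3.2), where $m^2$ is denoted $Z_k$.\vspace{2mm}

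\noindent{\sc Zolotarev's theorem.} \emph{The function $|B|$ equals $m$ at $s_0$, at $s_1$ and at a point between any two consecutive zeros. Moreover, $e^{-\pi kK/K'}\le m\le2e^{-\pi kK/K'}$.}\vspace{2mm}

Since ${\rm dn}$ is monotone on $[0,K']$ with integral $\pi/2$, we obtain
\begin{equation}\label{mlam}
C^{-1}e^{-L}\le m\le2e^{-L},\qquad \lambda:=2\sum_{j=1}^k\sigma_j=\frac{\pi s_1k}{K'}+O(1)=\frac{\kappa(a_0,a_1)}4L+O(1).
\end{equation}
In Case II, a tilde marks the same objects built from $[t_0,t_1]$. Define
\[
\begin{array}{llll}
\text{Case I:}& N:=(4\lambda t_0)^{1/3},& S:=3N/2,& \xi:=t_0/N;\\[1mm]
\text{Case II:}&& S:=4(\lambda\tilde\lambda)^{1/4},& \xi:=L^{-1/2}.
\end{array}
\]
In Case I, $\xi$ is of order $L^{-1/3}$ and $4\lambda\xi=N^2$. In both cases $S=O(\sqrt L)$, and \eqref{mlam} gives
\begin{equation}\label{SS}
S=S_n+O(1)\qquad\text{whenever}\quad L=\tfrac12\log n+O(\sqrt{\log n}).
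\end{equation}

Put $\ell:=s_1-s_0$ and $\tilde\ell:=t_1-t_0$, so that $\tilde\ell=0$ in Case I. We say that $F$ has \emph{mass at most $M$} if
\begin{equation}\label{mass}
F(z)=\int_{[0,\ell]}e^{-uz}\,d\nu(u)+\int_{[0,\tilde\ell]}e^{-u/z}\,d\tilde\nu(u)
\end{equation}
for real signed measures whose total variations add up to at most $M$. Such functions describe perturbations of the nuisance parameters around $(a_0,b_0)$. Theorem~\ref{lower} rests on the fact that they can imitate a change of index.

\begin{Prop}\label{approx}
Let $\Omega(x):=e^{-(x+1/x)/L}/\omega(x)$. For all large $L$ and all $|\delta|\le1/2$, there is a function $F$ of mass at most $e^{L+C\sqrt L}$ such that
\[
|x^\delta-1-\delta F(x)|\le L^C\,|\delta|\,e^{-S}\,(1+1/x)\,\Omega(x),\qquad x>0.
\]
\end{Prop}

\section{Construction of a matching testing procedure.}\label{sec:up}

The idea is to read the index on the negative half-line. After division by $x^{p_0-1}$, a mixture of GIG densities of index $p_0+\delta$ continues analytically through the upper half-plane. On the negative half-line its argument is $\pi\delta$, whatever the mixing law. Cauchy's theorem turns this argument into an integral over the positive half-line, that is, into an expectation. The function $B$ keeps both the bias and the variance small.

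Take $L:=\frac12\log n$ and $A(\sigma):=B(\sigma)e^{-\xi\sigma}(\sigma+1)^{-2}$. For $s\in[s_0,s_1]$ and $\im z\ge0$, define
\[
U_s(z):=\int_s^{s+i\infty}A(\sigma)\,e^{(\sigma-s)z}\,d\sigma .
\]
This factor deals with $a$. It is paired with a factor for $b$, which depends on the case.\vspace{3mm}

\noindent\underline{Case I: only $a$ varies}\vspace{2mm}

\noindent Here $t=t_0$, and we set
\[
V_{t_0}(z):=\frac{y-1}{y+1}\,e^{-N/(1+y)},\qquad y:=\Big(\frac{1-z/\xi}{1-z}\Big)^{1/2}.
\]
We take the root with $\re y>0$ for $\im z>0$, and extend $V_{t_0}$ to $\R$ by continuity.\vspace{3mm}

\noindent\underline{Case II: both $a$ and $b$ vary}\vspace{2mm}

\noindent For $t\in[t_0,t_1]$, $\im z\ge0$ and $z\ne0$, we set $V_t(z):=\overline{\tilde U_t(1/\bar z)}$.\vspace{3mm}

In both cases the test statistic is
\[
T_n(p_0):=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i),\qquad
\psi(x):=x^{-p_0}\,e^{(a_0x+b_0/x)/2}\,\im\big[U_{s_0}(x)V_{t_0}(x)\big].
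\]
No nuisance parameter is estimated. The first two moments of $\psi$ behave as follows.

\begin{Prop}\label{moments}
Let $n$ be large, $(a,b)\in\Rc$, $|\delta|\le1/2$ and $X\sim{\rm GIG}(p_0+\delta,a,b)$. There is a number $J\ge C^{-1}L^{-3}e^{-S}$, depending on $n$ and on the parameters, such that
\[
\E\,\psi(X)=J\sin(\pi\delta)+O(L^{1/3}n^{-1/2}),\qquad \E\,\psi(X)^2\le CL^{|p_0|+1/2}.
\]
The constants are uniform for $p_0$ in bounded sets.
\end{Prop}

Let $\phi_n$ reject $p=p_0$ when $|T_n(p_0)|>(\log n)^{|p_0|/2+2}$.

\begin{theor}\label{upper}
The following hold uniformly in $\eta\in\Rc^n$.
\begin{itemize}
\item[(i)] Under ${\rm P}_{p_0,\eta}$, the test $\phi_n$ rejects with probability $O((\log n)^{-3})$.
\item[(ii)] Under ${\rm P}_{p_0+\delta,\eta}$, uniformly for $\delta_n(\log n)^{|p_0|/2+6}\le|\delta|\le1/2$, the probability that $\phi_n$ rejects and $T_n(p_0)$ has the sign of $\delta$ is $1-O((\log n)^{-3})$.
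\end{itemize}
\end{theor}

Together with Theorem~\ref{lower}, this locates the detection boundary and gives the rate of estimation.

\begin{Cor}\label{cor}
\begin{itemize}
\item[(i)] Fix $0<\alpha<\beta<1$. Let $\delta_n^*$ be the infimum of the $d\in(0,1/2]$ for which some test has level $\alpha$ at $p_0$ and power at least $\beta$ on $d\le|p-p_0|\le1/2$, for all $\eta\in\Rc^n$. Then
\[
\log\delta_n^*=-\tfrac12\log n+S_n+O(\log\log n).
\]
\item[(ii)] Let $I:=[p_0-1/4,p_0+1/4]$. There are $C>0$ and estimators $\hat p_n$ such that
\[
\sup_{p\in I,\,\eta\in\Rc^n}{\rm P}_{p,\eta}\big(|\hat p_n-p|>\delta_n(\log n)^C\big)\to0,
\]
while no estimators achieve this with $(\log n)^{-C}$ in place of $(\log n)^C$.
\end{itemize}
\end{Cor}

\section{The (R)IG sub-models and the role of the assumptions.}\label{sec:IG}

For $p_0=-1/2$, the null hypothesis says that every observation is a Brownian first passage time, with its own drift and level. The alternatives covered are $-1\le p\le0$, which include the hyperbolic law. As an example, $\kappa(1,2)\approx1.855$ and $\kappa(2,4)=2\kappa(1,2)$. For $a_i\in[1,2]$ and $b_i=2$, the exponent in \eqref{rate} is therefore about $1.16\,(\log n)^{1/3}$. If $b_i$ may also vary in $[2,4]$, it is about $2.29\,(\log n)^{1/2}$. Since $S_n$ does not involve $p_0$, the same exponents apply to the RIG hypothesis. Narrowing the rectangle helps only slowly, because $\kappa(u,v)\sim2u/\log(u/(v-u))$ as $v\downarrow u$.

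The next result explains why we bound both $\Rc$ and $|p-p_0|$. Write $f_{p,G}:=\int f_{p,a,b}\,dG(a,b)$. If $f_{p,G_1}=f_{p_0,G_0}$, then for every $n$ and every test, the worst-case power against $p$ is at most the size.

\begin{Prop}\label{ident}
\begin{itemize}
\item[(i)] If $f_{p,G_1}=f_{p_0,G_0}$ for probability measures $G_0,G_1$ on $\Rc$, then $p-p_0$ is an even integer.
\item[(ii)] If $(a_1-a_0)(b_1-b_0)\ge4\pi^2$, such measures exist for $p=p_0+2$.
\item[(iii)] For every $p<p_0$, there is a probability measure $G$ on $[a_0,\infty)\times\{b_0\}$ with $f_{p,a_0,b_0}=f_{p_0,G}$.
\end{itemize}
\end{Prop}

\section{Future research.}\label{sec:fut}

We have not determined the power of $\log n$ in $\delta_n^*$. Our results are also purely asymptotic, and we make no claim for $\phi_n$ at moderate sample sizes.

Other sets of nuisance values deserve study. A compact subset of $(0,\infty)^2$ with non-empty interior lies between two rectangles, so its exponent is still of order $(\log n)^{1/2}$, but we do not know the constant. For curves, the direction matters. On the diagonal $a=b$, the variable $X^{-p_0}\,{\rm sign}(\log X)$ has mean $2c(p,a,a)\int_0^\infty\sinh((p-p_0)u)e^{-a\cosh u}du$, so the rate $n^{-1/2}$ survives on compact pieces of that line. It would be interesting to describe all curves with this property.

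\appendix
\section{Appendix.}

Below, $L$ is large and $u\lesssim v$ means $u\le L^Cv$. We first collect some properties of $B$.

\begin{Lem}\label{B}
\begin{itemize}
\item[(a)] $|B|\le1$ on $\re\sigma\ge0$, $|B|=1$ on $\re\sigma=0$, and $|B|\le C$ on $\re\sigma=-1/L$.
\item[(b)] $B(\sigma)=\exp(-\lambda/\sigma+O(L|\sigma|^{-3}))$ for $|\sigma|\ge2s_1$.
\item[(c)] $|B(\sigma)|\le e^{-2k\sigma/s_1}$ for $0\le\sigma\le s_0$.
\item[(d)] $|B'(\sigma_j)|\ge m/(2\sigma_j)$ for every $j$.
\end{itemize}
\end{Lem}

\noindent{\sc Proof.} The first two claims in (a) hold for each factor. On $\re\sigma=-1/L$, each of the $k=O(L)$ factors has modulus at most $1+C/L$. Part (b) follows from $\log B(\sigma)=-2\sum_j{\rm artanh}(\sigma_j/\sigma)$, and (c) from $\log|B(\sigma)|=-2\sum_j{\rm artanh}(\sigma/\sigma_j)$.

For (d), let $B_j$ be $B$ without its $j$th factor. By Zolotarev's theorem, $\sigma_j$ lies between two points at which $|B_j|\ge|B|=m$, and $B_j$ has no zero between them. On that interval $\log|B_j|$ is concave, since its second derivative is $\sum_{i\ne j}\{(\sigma+\sigma_i)^{-2}-(\sigma-\sigma_i)^{-2}\}$. Hence $2\sigma_j|B'(\sigma_j)|=|B_j(\sigma_j)|\ge m$.\cqfd

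\noindent{\sc Proof of Proposition~\ref{approx}.} Call a function \emph{light} if its mass is at most $e^{L+C\sqrt L}$. Steps 1--3 construct light functions that are $\lesssim\Omega$ in modulus on $(0,\infty)$, but $\gtrsim e^S$ at points of $(-\infty,0]$. Step 4 uses them to approximate $1/(x+r)$, and Step 5 integrates over $r$.\vspace{2mm}

\noindent\emph{Step 1: a function of $z$ alone.} Let $\chi$ be holomorphic near $\{\re\sigma\ge0\}$ and real on $[0,\infty)$. Integrating once around all the $\sigma_j$, put
\begin{equation}\label{Q}
Q_\chi(z):=\frac1{2\pi i}\oint\frac{\chi(\sigma)\,e^{-(\sigma-s_0)z}}{(\sigma+\sigma_1)B(\sigma)}\,d\sigma
=\sum_{j=1}^k\frac{\chi(\sigma_j)\,e^{-(\sigma_j-s_0)z}}{(\sigma_j+\sigma_1)B'(\sigma_j)}.
\end{equation}
If $\max_j|\chi(\sigma_j)|\le C$, then Lemma~\ref{B}(d) and \eqref{mlam} show that $Q_\chi$ has mass at most $CLe^L$. In that case, for $x>0$,
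\begin{equation}\label{up}
|Q_\chi(x)|\lesssim e^{s_0x}\quad\text{implies}\quad|Q_\chi(x)|\lesssim e^{(s_0-1/L)x}.
\end{equation}
This is clear for $x\le4L/s_0$. For larger $x$, use $|Q_\chi(x)|\le e^{2L}\le e^{s_0x/2}$.

Let $Q:=Q_1$. Take as contour the boundary of $\{\re\sigma\ge0,\ |\sigma|\le L\}$, on which $|1/B|\le C$ by Lemma~\ref{B}(a,b). With \eqref{up}, this yields
\begin{equation}\label{Qpos}
|Q(x)|\lesssim e^{(s_0-1/L)x},\qquad x>0.
\end{equation}

Next, write $u=\sigma-s_0$ and $d_j=\sigma_j-s_0>0$. For large $|u|$,
\[
\frac1{(\sigma+\sigma_1)B(\sigma)}=\frac1{u-d_1}\prod_{j=2}^k\Big(1+\frac{2\sigma_j}{u-d_j}\Big)=\sum_{h\ge0}\frac{q_h}{u^{h+1}},
\]
so that $Q(-r)=\sum_hq_hr^h/h!$. Here $q_0=1$ and all $q_h\ge0$. Thus $Q(-r)$ is at least $1$ and is nondecreasing in $r\ge0$.

Moreover, $q_h$ is at least the $h$th elementary symmetric function of $2\sigma_2,\dots,2\sigma_k$. Summing over ordered $h$-tuples of distinct indices gives $h!\,q_h\ge(\lambda-2s_1h)^h$ when $2s_1h\le\lambda$. For $r$ in a fixed bounded interval $[0,r_1]$, choose $h=\lfloor\sqrt{\lambda r}\rfloor=O(\sqrt L)$. Then $Q(-r)\ge C^{-1}h^{2h}/(h!)^2$, and Stirling's formula proves the first inequality in
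\begin{equation}\label{Qneg}
e^{2\sqrt{\lambda r}}\lesssim Q(-r)\le e^{C\sqrt L},\qquad0\le r\le r_1.
\end{equation}
The second follows from \eqref{Q} on the circle $|\sigma|=\sqrt L$ and Lemma~\ref{B}(b). Note that the integrand has no pole at $-\sigma_1$.\vspace{2mm}

\noindent\emph{Step 2: Case II.} Put $H(z):=Q(z)\tilde Q(1/z)$. We claim that
\begin{equation}\label{H2}
H\text{ is light},\qquad|H(x)|\lesssim\Omega(x)\quad(x>0),\qquad H(-r)\gtrsim e^S\quad(r>0).
\end{equation}
The second claim follows from \eqref{Qpos}. For the third, fix a constant $r_1\ge\max(1,\ell,\tilde\ell)$ with $2(r_1\min(\lambda,\tilde\lambda))^{1/2}\ge S$. On $[1/r_1,r_1]$, use \eqref{Qneg} and $2\sqrt{\lambda r}+2(\tilde\lambda/r)^{1/2}\ge S$. Outside this interval, one factor is $\gtrsim e^S$ by monotonicity and the other is at least $1$.

For the first claim, multiplying the masses of the two factors would give about $e^{2L}$, which is too much. We split the Laurent series instead. Let $[\,\cdot\,]_+$ denote the part with nonnegative powers of $z$. For $h\ge1$ and $0\le u\le\ell$, Taylor's formula gives
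\[
\big[(-z)^{-h}e^{-uz}\big]_+=\int_0^ue^{-vz}\frac{(u-v)^{h-1}}{(h-1)!}\,dv,
\]
which has mass at most $\ell^h$. Hence $[H]_+=\sum_h(\tilde q_h/h!)\,[(-z)^{-h}Q(z)]_+$ has mass at most $CLe^L\tilde Q(-\ell)$, and it is light by \eqref{Qneg}. By symmetry, the part of $H$ with nonpositive powers is light. The constant term, counted twice, is bounded by the mass of $[H]_+$. This proves \eqref{H2}.\vspace{2mm}

\noindent\emph{Step 3: Case I.} Let $w=w(\sigma):=\frac12\{(1+8\xi\sigma/N)^{1/2}-1\}$, so that $\sigma=Nw(1+w)/(2\xi)$. Put
\[
\chi(\sigma):=\exp\Big(2Nw-\frac{Nw}{2(1+w)}\Big),\qquad H:=Q_\chi .
\]
We claim that
\begin{equation}\label{H1}
H\text{ is light},\qquad|H(x)|\lesssim\Omega(x)\quad(x>0),\qquad H(0)\gtrsim e^S.
\end{equation}
The first claim holds because $0<\chi(\sigma_j)\le e^{4\xi s_1}\le C$. For the others, the relation $4\lambda\xi=N^2$ gives
\[
\chi(\sigma)\,e^{\lambda/\sigma}=e^{N\gamma(w)},\qquad\gamma(w):=2w+\frac1{2w}-\frac12 .
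\]
The map $w$ sends $\{\re\sigma\ge0\}$ conformally onto $D:=\{u+iv:u\ge0,\ v^2\le u+u^2\}$. For $\rho\ge\sqrt\xi$, let $\Gamma_\rho$ be the preimage of the boundary of $D\cap\{|w|\le\rho\}$. It consists of an arc, on which $w=\rho e^{i\theta}$, and a segment of the imaginary axis. If $w\in D$ and $|w|\ge\rho$, then $|\sigma|\ge N\rho/(2\xi)\ge\sqrt\lambda$. So $\Gamma_\rho$ surrounds all the $\sigma_j$, and on the arc, by Lemma~\ref{B}(b),
\begin{equation}\label{arc}
\frac{\chi(\sigma)\,d\sigma}{i(\sigma+\sigma_1)B(\sigma)}=\big(1+O(L^{-1/2})\big)\,e^{N\gamma(w)}\,\frac{1+2w}{1+w}\,d\theta .
\end{equation}
The factor $(1+2w)/(1+w)$ has modulus at most $2$ and real part at least $1$. On the segment, for $\sigma\ne0$, we have $|\chi/B|=e^{N\re\gamma}$ and $|w|^2=u+2u^2$, whence
\begin{equation}\label{seg}
\re\gamma(w)=\frac{u(1+4u)}{1+2u}\le\min(\rho^2,2\rho).
\end{equation}

Let $0<x\le1$ and take $\rho=\sqrt{\xi/x}$, so that $N\rho^2=t_0/x$. On the arc,
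\[
\re\Big(\gamma(w)-\frac{\sigma x}N\Big)=\re\Big(\gamma(w)-\frac{w+w^2}{2\rho^2}\Big)=2\rho\cos\theta-\cos^2\theta\le\min(\rho^2,2\rho).
\]
On the segment $|\sigma|\lesssim(1+\rho)^2$, so the integral of $|d\sigma|/|\sigma+\sigma_1|$ over it is $\lesssim1+\rho$. Therefore
\[
|H(x)|\,e^{-s_0x}\lesssim(1+\rho)\,e^{N\min(\rho^2,2\rho)} .
\]
If $\rho\le4$, the right side is at most $5e^{t_0/x}$, and $1/(xL)\le1$. If $\rho>4$, it is at most $e^{3t_0/(4x)}$. In both cases $|H(x)|\lesssim\Omega(x)$. For $x>1$, keep the contour used for $x=1$. Since $|e^{-\sigma x}|\le|e^{-\sigma}|$ on it, we get $|H(x)|\lesssim e^{s_0x}$, and \eqref{up} applies.

To evaluate $H(0)$, take $\rho=1/2$. On the arc, $\gamma(w)=2\cos\theta-1/2$ is now real. By \eqref{arc}, the real part of the arc's contribution is at least $(4\pi)^{-1}\int e^{N(2\cos\theta-1/2)}d\theta\gtrsim e^{3N/2}$, where $\theta$ runs over a fixed interval around $0$. By \eqref{seg}, the segment contributes $\lesssim e^{N/4}$ in modulus. This proves \eqref{H1}.\vspace{2mm}

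\noindent\emph{Step 4: the kernel $1/(x+r)$.} For $e^{-2S}\le r\le e^{2S}$, we construct functions $F_r$, light uniformly in $r$, such that
\begin{equation}\label{ker}
\Big|\frac1{x+r}-F_r(x)\Big|\lesssim\frac{e^{-S}(1+1/x)\,\Omega(x)}{(1+r)^2},\qquad x>0.
\end{equation}
We use the identities
\begin{equation}\label{div}
\frac{e^{ur}-e^{-ux}}{x+r}=\int_0^ue^{-vx}e^{(u-v)r}dv,\qquad
\frac1{x+r}=\frac1r-\frac1{r^2}\cdot\frac1{1/x+1/r}.
\end{equation}
Let $r^*:=M\sqrt L$, with a constant $M$ so large that $\ell r^*\ge2S$ and, in Case II, $\tilde\ell r^*\ge2S$. Note that $\Omega(x)\ge C^{-1}(1+x)$.

\emph{Both cases, $r\ge r^*$.} Take $F_r(x):=\int_0^\ell e^{-u(x+r)}du$. Its mass is at most $\ell$, and the error is at most $e^{-\ell r}\le e^{-S}e^{-\ell r/2}$.

\emph{Case II, $r\le1/r^*$.} Take $F_r(x):=r^{-1}-r^{-2}\int_0^{\tilde\ell}e^{-u(1/x+1/r)}du$. Its mass is at most $2/r\le2e^{2S}$, and the error is at most $r^{-1}e^{-\tilde\ell/r}\le Ce^{-S}$.

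\emph{Case II, $1/r^*<r<r^*$.} Take
\begin{equation}\label{Fr}
F_r(x):=\frac{H(-r)-H(x)}{(x+r)H(-r)}.
\end{equation}
The error is $|H(x)|/((x+r)H(-r))$, so \eqref{ker} follows from \eqref{H2} and $1+r\lesssim1$. To bound the mass, represent $H$ as in \eqref{mass}. For the first integral, use the first identity in \eqref{div}. For the second, use the second identity and then the first at $(1/x,1/r)$. As $H(-r)\ge1$, the mass is multiplied by at most $\ell e^{\ell r}+(2/r+\tilde\ell/r^2)e^{\tilde\ell/r}\le e^{C\sqrt L}$.

\emph{Case I, $1\le r<r^*$.} Use \eqref{Fr} with $Q$ in place of $H$. The same argument applies, by \eqref{Qpos} and $Q(-r)\ge Q(-1)\gtrsim e^{2\sqrt\lambda}\ge e^S$.

\emph{Case I, $r<1$.} Let $F_0$ be given by \eqref{Fr} at $r=0$, with $H$ from Step 3. It is light by \eqref{H1} and \eqref{div}. Take $F_r(x):=F_0(x+r)$; the shift does not increase the mass. The error is $|H(x+r)|/((x+r)H(0))$, and $\Omega(x+r)\le e^{s_0}\Omega(x)$, so \eqref{ker} follows from \eqref{H1}.\vspace{2mm}

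\noindent\emph{Step 5: conclusion.} For $0<|\delta|\le1/2$ we have the Stieltjes representation
\[
x^\delta-1=\frac{\sin\pi\delta}\pi\int_0^\infty r^\delta\Big(\frac1{1+r}-\frac1{x+r}\Big)dr .
\]
The ranges $r<e^{-2S}$ and $r>e^{2S}$ contribute at most $2e^{-S}(1+1/x)$ and $2e^{-S}(1+x)$ to the integral, in absolute value. Put
\[
F(x):=\frac{\sin\pi\delta}{\pi\delta}\int_{e^{-2S}}^{e^{2S}}r^\delta\Big(\frac1{1+r}-F_r(x)\Big)dr .
\]
The measures representing $F_r$ are explicit and measurable in $r$, and $S=O(\sqrt L)$, so $F$ is light. Since $\int_0^\infty r^\delta(1+r)^{-2}dr\le C$, the result follows from \eqref{ker}.\cqfd

\noindent{\sc Proof of Theorem~\ref{lower}.} We may assume $0<|\delta|\le\delta_n$. Take $L:=\frac12\log n-M\sqrt{\log n}$ and $F$ from Proposition~\ref{approx}. If the constant $M$ is large enough, $\delta F$ has mass at most $\delta_ne^{L+C\sqrt L}\le e^{-S}$. The Jordan decomposition gives $\delta F=D_+-D_-$, where $D_\pm$ are of the form \eqref{mass} with positive measures. In particular, $0\le D_\pm(x)\le e^{-S}$ for $x>0$. Define
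\[
h_0(x):=x^{p_0-1}\omega(x)^2\big(1+D_+(x)\big),\qquad h_1(x):=x^{p_0+\delta-1}\omega(x)^2\big(1+D_-(x)\big).
\]
We have $\omega(x)^2=e^{-(a_0x+b_0/x)/2}$, $a_0+2\ell=a_1$ and $b_0+2\tilde\ell=b_1$. Hence, once normalized, $h_0$ and $h_1$ are mixtures $f_{p_0,G_0}$ and $f_{p_0+\delta,G_1}$. The laws $G_0,G_1$ are carried by $\Rc$ and put mass $1-O(e^{-S})$ on $(a_0,b_0)$. Moreover,
\[
h_1-h_0=x^{p_0-1}\omega^2\big\{(x^\delta-1-\delta F)+(x^\delta-1)D_-\big\},
\]
and $|x^\delta-1|\le|\delta|(x+1/x)\le C|\delta|(1+1/x)\Omega(x)$. It follows that
\begin{align*}
\int(\sqrt{h_1}-\sqrt{h_0})^2&\le\int\frac{(h_1-h_0)^2}{h_0}\\
&\lesssim\delta^2e^{-2S}\int_0^\infty x^{p_0-1}(1+1/x)^2e^{-2(x+1/x)/L}dx\lesssim\delta^2e^{-2S}.
\end{align*}
Normalizing multiplies the $L^2$ distance between $\sqrt{h_0}$ and $\sqrt{h_1}$ by at most $2(\int h_0)^{-1/2}\le C$. The Hellinger distance between the two mixtures is thus $\lesssim|\delta|e^{-S}$. By \eqref{SS}, the total variation distance between their $n$-fold products is $\lesssim\sqrt n\,|\delta|e^{-S}\le C|\delta|/\delta_n$. These products are the averages of ${\rm P}_{p_0,\eta}$ and ${\rm P}_{p_0+\delta,\eta}$ over $\eta\sim G_0^{\otimes n}$ and $\eta\sim G_1^{\otimes n}$, which proves the theorem.\cqfd

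\noindent{\sc Proof of Proposition~\ref{moments}.} All estimates are uniform in $s\in[s_0,s_1]$ and $t\in[t_0,t_1]$.\vspace{2mm}

\noindent\emph{Step 1: the factor $U$.} By Lemma~\ref{B}(a) and Cauchy's inequality, $|A|+|A'|\le C|\sigma+1|^{-2}$ on $\re\sigma\ge s_0$. So $U_s$ is bounded and continuous on $\im z\ge0$, and holomorphic inside. An integration by parts gives
\begin{equation}\label{U1}
|U_s(z)|\le C/(1+|z|).
\end{equation}
On $[s_0,s_1]$ we have $|A|\le2e^{-L}$. For $x>0$, move the path defining $U_{s_0}(x)$ to $[s_0,s]\cup[s,s+i\infty)$. For $r>0$, rotate the path defining $U_s(-r)$ onto $[s,\infty)$. This gives
\begin{align}
e^{-(s-s_0)x}U_{s_0}(x)&=U_s(x)+O\big(e^{-L}/(1+x)\big),\label{U2}\\
U_s(-r)&=U_s^+(r)+O\big(e^{-L}/(1+r)\big),\label{U3}
\end{align}
where $U_s^+(r):=\int_{s_1}^\infty A(\sigma)e^{-(\sigma-s)r}d\sigma$ has a positive integrand. Restrict this integral to $[\sigma_*,\sigma_*+1]$, with $\sigma_*:=(\lambda/(r+\xi))^{1/2}$. For bounded $r$, Lemma~\ref{B}(b) then yields
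\begin{equation}\label{U4}
U_s^+(r)\ge C^{-1}\,\frac{r+\xi}L\,e^{-2\sqrt{\lambda(r+\xi)}}.
\end{equation}

Now let $W(x):=e^{s_0x}U_{s_0}(x)=\int_{s_0}^{s_0+i\infty}A(\sigma)e^{\sigma x}d\sigma$ for $x>0$. Three changes of path give three properties.
\begin{itemize}
\item $W(x)$ is real for $x\le\xi$: rotate the path onto $[s_0,\infty)$.
\item $|W(x)|\le C$ for $x\le\sqrt L$: go from $s_0$ to $0$ and then to $i\infty$, and use Lemma~\ref{B}(a,c) with $\sqrt L\le2k/s_1$.
\item $|\im W(x)|\le Ce^{-x/L}$ for all $x>0$: go from $s_0$ to $-1/L$, which contributes a real number, and then to $-1/L+i\infty$.
\end{itemize}

\noindent\emph{Step 2: the factor $V$.} In both cases $V_t$ is holomorphic for $\im z>0$, continuous up to $\R\setminus\{0\}$, and satisfies
\begin{equation}\label{V}
\begin{aligned}
|V_t(z)|&\le CL^{1/3}|z|/(1+|z|),\\
e^{-(t-t_0)/x}V_{t_0}(x)&=V_t(x)+O\big(e^{-L}x/(1+x)\big),\\
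V_t(-r)&=V_t^+(r)+O\big(e^{-L}r/(1+r)\big),
\end{aligned}
\end{equation}
with $V_t^+\ge0$. In Case II this is Step 1, with $V_t^+(r):=\tilde U_t^+(1/r)$.

In Case I, $\re y\ge0$ gives $|V_{t_0}|\le\min(1,|y^2-1|)$, and $y^2-1=-z(1/\xi-1)/(1-z)$. This proves the first line. The other two hold without error terms, because $t=t_0$ and $y>1$ at $z=-r$. For $r\in[1/L,2/L]$ we have $y^2-1\ge C^{-1}L^{-2/3}$, so that
\begin{equation}\label{V4}
V_{t_0}^+(r)=V_{t_0}(-r)\ge C^{-1}L^{-2/3}e^{-N/2}.
\end{equation}

\noindent\emph{Step 3: the second moment.} Put $Z(x):=e^{t_0/x}V_{t_0}(x)$ and $g:=\im(WZ)$, so that $\psi=x^{-p_0}g/\omega$. We claim that
\begin{equation}\label{g}
|g(x)|\le Ce^{-(x+1/x)/L}.
\end{equation}
In Case II, $W$ and $Z$ are bounded on $[L^{-1/2},L^{1/2}]$. For $x\ge L^{1/2}$, $Z$ is real and bounded, so $|g|\le C|\im W|$. The range $x\le L^{-1/2}$ is symmetric.

In Case I, $W$ and $Z$ are real on $(0,\xi]$, so $g=0$ there. On $(\xi,1)$, $W$ is bounded and $y$ is purely imaginary. Hence $\re(1/(1+y))=1/(1-y^2)\ge\xi(1/x-1)$, and $N\xi=t_0$ gives $|Z|\le e^{t_0}$. On $[1,\infty)$, $Z$ is real and $|Z|\le e^{t_0}$, so $|g|\le C|\im W|$. Since $1/\xi\le L$, \eqref{g} follows.

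By \eqref{dens} and \eqref{g},
\[
\E\,\psi(X)^2\le C\int_0^\infty x^{\delta-p_0-1}e^{-2(x+1/x)/L}dx\le CL^{|p_0|+1/2}.
\]

\noindent\emph{Step 4: the mean.} The factor $c:=c(p_0+\delta,a,b)$ lies between $C^{-1}$ and $C$. We use \eqref{dens}, then \eqref{U1}, \eqref{U2}, \eqref{V} and $\int_0^\infty x^\delta(1+x)^{-2}dx\le C$, to get
\begin{align*}
\E\,\psi(X)&=c\,\im\int_0^\infty x^{\delta-1}\,e^{-(s-s_0)x}U_{s_0}(x)\,e^{-(t-t_0)/x}V_{t_0}(x)\,dx\\
&=c\,\im\int_0^\infty x^{\delta-1}U_s(x)V_t(x)\,dx+O(L^{1/3}e^{-L}).
\end{align*}
In the upper half-plane, $z^\delta U_s(z)V_t(z)$ tends to $0$ uniformly as $|z|\to0$ and as $|z|\to\infty$. By Cauchy's theorem, the last integral equals $e^{i\pi\delta}\int_0^\infty r^{\delta-1}U_s(-r)V_t(-r)\,dr$. Using \eqref{U3}, \eqref{V} and $e^{-L}=n^{-1/2}$, we obtain the stated expansion with
\[
J:=c\int_0^\infty r^{\delta-1}U_s^+(r)V_t^+(r)\,dr .
\]

The integrand is nonnegative, so it suffices to bound it on a short interval. In Case II, take $r\in[r_0,r_0+1/L]$ with $r_0:=(\tilde\lambda/\lambda)^{1/2}$. There
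\[
2\big(\lambda(r+\xi)\big)^{1/2}+2\big(\tilde\lambda(1/r+\xi)\big)^{1/2}=S+O(1),
\]
and \eqref{U4} for both factors gives $J\ge C^{-1}L^{-3}e^{-S}$. In Case I, take $r\in[1/L,2/L]$, where $2(\lambda(r+\xi))^{1/2}=N+O(1)$. Then \eqref{U4} and \eqref{V4} give
\[
J\ge C^{-1}L^{-1/2}\cdot L^{-4/3}e^{-N}\cdot L^{-2/3}e^{-N/2}\ge C^{-1}L^{-3}e^{-S}.
\]
The value $p_0$ entered only through $c$ and the last integral of Step 3, so the constants are uniform on bounded sets.\cqfd

\noindent{\sc Proof of Theorem~\ref{upper}.} By Proposition~\ref{moments} and independence, ${\rm Var}\,T_n(p_0)\le CL^{|p_0|+1/2}$. Under the null hypothesis, $|\E\,T_n(p_0)|\le CL^{1/3}$. Under the alternatives in (ii), $|\sin\pi\delta|\ge2|\delta|$ and \eqref{SS} give
\[
{\rm sign}(\delta)\,\E\,T_n(p_0)\ge C^{-1}L^{-3}|\delta|/\delta_n-CL^{1/3}\ge C^{-1}L^{|p_0|/2+3}.
\]
Both statements follow from Chebyshev's inequality, uniformly for $p_0$ in bounded sets.\cqfd

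\noindent{\sc Proof of Corollary~\ref{cor}.} Part (i) is immediate from Theorems~\ref{lower} and~\ref{upper}. An estimator with error at most $d$ yields a test of $p_0$ against $p_0+3d$, so the negative statement in (ii) follows from Theorem~\ref{lower}.

For the positive statement, let $d:=\delta_n(\log n)^{|p_0|/2+7}$. Bisect $I$ repeatedly, keeping the closed right half of the current interval if $T_n(q)>0$ at its midpoint $q$, and the closed left half otherwise. Stop when the length is below $d$, and let $\hat p_n$ be the final midpoint.

Only $O(\log n)$ dyadic subintervals of $I$ of length at least $d$ meet $[p-d,p+d]$. By Theorem~\ref{upper}(ii), with probability $1-O((\log n)^{-2})$, $T_n(q)$ has the sign of $p-q$ at each of their midpoints $q$ with $|p-q|>d$. On this event, by induction, the current interval always meets $[p-d,p+d]$. Hence $|\hat p_n-p|\le2d$.\cqfd

\noindent{\sc Proof of Proposition~\ref{ident}.} For (i), the functions $x^{1-p}f_{p,G_1}(x)$ and $x^{1-p_0}f_{p_0,G_0}(x)$ extend holomorphically to $\mathbb C\setminus\{0\}$ and are positive at $-1$. Continuing the equality through the upper half-plane gives $e^{i\pi(p-p_0)}>0$.

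For (ii), shrink $\Rc$ so that $\ell\tilde\ell=\pi^2$. Then
\[
x^2(1+e^{-\tilde\ell/x})\int_0^\ell\sin(\pi u/\ell)\,e^{-ux}du=(1+e^{-\ell x})\int_0^{\tilde\ell}\sin(\pi v/\tilde\ell)\,e^{-v/x}dv,
\]
because both sides equal $(\pi/\ell)(1+e^{-\ell x})(1+e^{-\tilde\ell/x})\,x^2/(x^2+\pi^2/\ell^2)$. Multiply by $x^{p_0-1}\omega(x)^2$ and normalize. The left side becomes a mixture of index $p_0+2$ over $\Rc$, and the right side a mixture of index $p_0$.

For (iii), insert $x^{p-p_0}=\Gamma(p_0-p)^{-1}\int_0^\infty u^{p_0-p-1}e^{-ux}du$ into $f_{p,a_0,b_0}$.\cqfd

\noindent{\bf References}
\begin{enumerate}
\item[] Akhiezer, N. I. (1990). \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, Providence.

\item[] Alvarez, F., Borovi\v ckov\'a, K. and Shimer, R. (2024). Decomposing duration dependence in a stopping time model. \emph{Rev. Econ. Stud.} {\bf 91}, 3151--3189.

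\item[] Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} {\bf 38}, 1227--1248. arXiv:1609.09494.

\item[] Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} {\bf 80}, 1337--1385.

\item[] Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, revised 2026.

\item[] Borwein, P., Erd\'elyi, T. and Zhang, J. (1994). M\"untz systems and orthogonal M\"untz--Legendre polynomials. \emph{Trans. Amer. Math. Soc.} {\bf 342}, 523--542.

\item[] Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. \emph{SERIEs} {\bf 14}, 379--416.

\item[] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} {\bf 19}, 633--667.

\item[] Hahn, J. (1994). The efficiency bound of the mixed proportional hazard model. \emph{Rev. Econ. Stud.} {\bf 61}, 607--629.

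\item[] Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Ann. Statist.} {\bf 24}, 1572--1585.

\item[] Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. \emph{Ann. Statist.} {\bf 27}, 159--177.

\item[] J\o rgensen, B. (1982). \emph{Statistical Properties of the Generalized Inverse Gaussian Distribution}. Springer-Verlag.

\item[] Koudou, A. E. and Ley, C. (2014). Efficiency combined with simplicity: new testing procedures for Generalized Inverse Gaussian models. \emph{TEST} {\bf 23}, 708--724. arXiv:1306.2776.

\item[] Lacour, C. (2006). Rates of convergence for nonparametric deconvolution. \emph{C. R. Math. Acad. Sci. Paris} {\bf 342}, 877--882.

\item[] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} {\bf 1}, 38--53.

\item[] Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} {\bf 16}, 1--32.

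\item[] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\item[] Wachspress, E. (2013). \emph{The ADI Model Problem}. Springer, New York.

\item[] Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} {\bf 83}, 1--13.

\item[] Whitmore, G. A. (1986). Normal-gamma mixtures of inverse Gaussian distributions. \emph{Scand. J. Statist.} {\bf 13}, 211--220.
\end{enumerate}

\end{document}
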